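# Safely Exciting an Unknown Linear System Within an $\mathcal H_2$ Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much safety margin white excitation must consume when an unknown linear system is identified under hard state and input constraints. Independent noise consumes an $\mathcal L_1$ norm of the closed loop. The information it provides is governed by the $\mathcal H_2$ norm, which can be arbitrarily smaller. We give one explicit white $\pm1$ sequence whose response through every stable system with $\nu$ states and $d$ inputs stays below $55\sqrt{(\nu+1)d}$ times the $\mathcal H_2$ norm for all time. If the $m$ constrained responses are known, a tailored sequence achieves the factor $12m^{1/4}$. Both factors are optimal up to the constants. The explicit sequence fits into convex robust synthesis, and least squares learns from it at the non-asymptotic rate of independent noise.

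## 1 Introduction

Identifying a system requires perturbing it, and hard constraints limit the perturbation. Dean, Tu, Matni and Recht [1] quantified this trade-off for the constrained linear quadratic regulator. They add independent bounded noise to a robust linear controller and certify safety by merging that noise with the disturbance. Their experiments trace the largest noise level that can be certified.

In this accounting, safety is charged for the worst sequence the noise could produce, an $\mathcal L_1$ norm. Learning is credited only with the covariance of the response, an $\mathcal H_2$ quantity. For a first-order system, the ratio of these norms grows like the square root of the time constant. The charge is exact for independent signs, because every finite pattern eventually occurs. Unlike the disturbance, however, the excitation is chosen by the learner. We therefore ask: *how much margin does white excitation really need?* The sequence must be chosen before the system is known, and it must remain safe forever.

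Our first result is that the $\mathcal H_2$ margin suffices up to a factor $\Theta(\sqrt{\nu d})$, where $\nu$ is the order of the closed loop and $d$ is the number of inputs. This factor does not depend on the poles, the horizon, the number of constraints or the size of the model uncertainty. A sequence of Rudin–Shapiro type attains it, and leads to a convex safety certificate and a finite-sample estimation guarantee.

Our second result determines what a model is worth. If the $m$ constrained responses are known, the optimal factor is $\Theta(m^{1/4})$, whatever their order. The upper bound holds for every excitation spectrum. Hence, in long experiments, the standard relaxation of $m$ amplitude limits to power limits overstates the available information by a worst-case factor of $\Theta(\sqrt m)$. To our knowledge, neither factor was previously known.

Later work on learning under hard constraints continues to treat the excitation as a worst-case disturbance [2, 3, 4]. Covariance margins are available under chance constraints [5]. For independent noise, a union bound over $T$ steps costs a factor $\sqrt{\log(mT/\delta)}$ and allows failure with probability $\delta$. Finite-sample rates are also known for periodic and multisine inputs [6, 7]. These inputs concentrate power at isolated frequencies, so an unknown resonance makes their ratio of peak to $\mathcal H_2$ norm arbitrarily large.

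In experiment design, Boyd [8] used Rudin–Shapiro signs to build multitone signals with small peaks. Müller, Rojas and Goodwin [9] concatenated sinusoids to realize a prescribed spectrum with bounded amplitude, a device we reuse. Both bound the signal itself, rather than its responses. Manchester [10] proved a $2/\pi$ approximation guarantee under input amplitude limits. He considered a horizon-uniform guarantee under output limits unlikely, since the general bound of [11] degrades logarithmically. We obtain one for time-invariant limits and long-run information.

The square-root bound for Rudin–Shapiro sums is classical [12], and our multi-input sequence uses the algebra of complementary sets [13, 14]. The analytic step in Theorem 2.1 is a dual form of a case of Pekarskii's inequalities for rational functions [15]. We prove it directly, in the spirit of Dyn'kin [16]. The theorem may be compared with the inequality $\|\mathbf g\|_{\mathcal L_1}\le(2\nu+1)\|\mathbf g\|_{\mathcal H_\infty}$ of Boyd and Doyle [17], which covers all bounded inputs but requires the $\mathcal H_\infty$ norm.

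Throughout, the plant is
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad \|w_t\|_\infty\le\sigma_w,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and $(A_\star,B_\star)$ unknown. The vector $y_t=(x_t,u_t)$ must satisfy
$$|F_jy_t|\le b_j,\qquad j=1,\dots,m,\quad t\ge0.$$
A control law is *safe* if this holds for every admissible disturbance. As in the trade-off experiment of [1], the plant and controller start at rest.

### 1.1 System Level Synthesis

We apply
$$\mathbf u=\mathbf K\mathbf x+\sigma_\eta\boldsymbol\eta, \tag{1.1}$$
where $\mathbf K$ is a stabilizing linear time-invariant controller and $\boldsymbol\eta$ is the excitation. System level synthesis [18] describes $\mathbf K$ by the stable, strictly proper map $\boldsymbol\Phi=[\boldsymbol\Phi_x;\boldsymbol\Phi_u]$ from $\mathbf w$ to $\mathbf y$. The achievable maps are those with $[\,zI-A_\star\ \ {-B_\star}\,]\boldsymbol\Phi=I$, and $\mathbf K=\boldsymbol\Phi_u\boldsymbol\Phi_x^{-1}$. By superposition,
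$$\mathbf y=\boldsymbol\Phi\mathbf w+\sigma_\eta\mathbf G\boldsymbol\eta,\qquad \mathbf G=\boldsymbol\Phi B_\star+\begin{bmatrix}0\\ I\end{bmatrix}. \tag{1.2}$$

### 1.2 Notation

Transfer functions are real, rational and causal. We write them in the delay $\zeta=z^{-1}$, as $\mathbf g(\zeta)=\sum_{k\ge0}g(k)\zeta^k$. One has *order at most $\nu$* if it has a realization with $\nu$ states. For a row $\mathbf g$,
$$\|\mathbf g\|_{\mathcal H_2}^2=\sum_k\|g(k)\|_2^2,\qquad \|\mathbf g\|_{\mathcal L_1}=\sum_k\|g(k)\|_1 .$$
The $\mathcal L_1$ norm of a transfer matrix is the largest $\mathcal L_1$ norm of a row. For constant matrices, $\|\cdot\|_p$ is the induced norm. Signals vanish at negative times unless stated otherwise, and $\|\mathbf g\boldsymbol\eta\|_\infty=\sup_t|(\mathbf g\boldsymbol\eta)_t|$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 1.3 Excitation Problem

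A bounded sequence $\boldsymbol\eta$ has *autocorrelation* $R$ if $T^{-1}\sum_{t<T}\eta_{t+k}\eta_t^\top\to R(k)$ for every $k$. It is *white* if $R(0)=I$ and $R(k)=0$ otherwise.

For white $\boldsymbol\eta$ and a stable row $\mathbf g$, dominated convergence shows that the time average of $(\mathbf g\boldsymbol\eta)_t^2$ is $\|\mathbf g\|_{\mathcal H_2}^2$. Thus all white sequences produce the same long-run second moments, and
$$\limsup_t|(\mathbf g\boldsymbol\eta)_t|\ge\|\mathbf g\|_{\mathcal H_2}. \tag{1.3}$$
Independent uniform signs are almost surely white, with $\|\mathbf g\boldsymbol\eta\|_\infty=\|\mathbf g\|_{\mathcal L_1}$. We seek white sequences that nearly attain (1.3).

## 2 Constraint-Satisfying Excitation

We first construct the sequence and bound its responses. We then place it in a robust synthesis problem, and make that problem finite dimensional.

### 2.1 A Model-Free Sequence

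Let $s=\max\{1,\lceil\log_2d\rceil\}$, and number the inputs $a=0,\dots,d-1$. Let $a_0,\dots,a_{s-1}$ be the binary digits of $a$, extended periodically by $a_{i+s}=a_i$. For a time $t=\sum_it_i2^i$ written in binary, define
$$r_t(a)=(-1)^{\sum_{i\ge0}(t_it_{i+1}+a_it_i)} .$$
The coordinate $\mathbf r(0)$ is the Rudin–Shapiro sequence.

**Theorem 2.1.** *The sequence $\mathbf r$ is white, and every stable $1\times d$ transfer function $\mathbf g=[\mathbf g_0\ \cdots\ \mathbf g_{d-1}]$ of order at most $\nu$ satisfies*
$$\|\mathbf g\mathbf r\|_\infty\le55\sqrt{\nu+1}\sum_a\|\mathbf g_a\|_{\mathcal H_2}\le55\sqrt{(\nu+1)d}\,\|\mathbf g\|_{\mathcal H_2}.$$
*Conversely, for every white $\boldsymbol\eta$, the supremum of $\|\mathbf g\boldsymbol\eta\|_\infty/\|\mathbf g\|_{\mathcal H_2}$ over such $\mathbf g\neq0$ is at least $\sqrt{(\nu+1)d}$.*

The poles may be repeated, clustered, or arbitrarily close to the unit circle. Partial fractions would introduce their condition number, so the proof treats all poles at once. It uses three properties of $\mathbf r$, which are proved in Appendix A.

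**Lemma 2.2.**

1. *For all $t$, $a$ and $|\zeta|<1$,*
$$\Big|\sum_{k=0}^tr_{t-k}(a)\zeta^k\Big|\le\frac{2+2\sqrt2}{\sqrt{1-|\zeta|}} .$$
2. *The sequence $\mathbf r$ is white. Moreover, if $M\ge1$, $T\ge64dM$, and $\mathbf h$ is a $1\times d$ polynomial of degree at most $M$, then*
$$\sum_{t=M}^{T-1}(\mathbf h\mathbf r)_t^2\ge\frac T4\|\mathbf h\|_{\mathcal H_2}^2 .$$
3. *Every window of $L$ consecutive terms of $(r_t(a))_{t\ge0}$ equals, up to sign, a window starting before time $12L$.*

*Proof of Theorem 2.1.* It suffices to bound the response of a scalar $\mathbf g$ to one coordinate of $\mathbf r$. Fix $t$ and $a$, and put $f(\zeta)=\sum_{k\le t}r_{t-k}(a)\zeta^k$. By Lemma 2.2(1),
$$|f(\zeta)|\le\kappa(1-|\zeta|^2)^{-1/2},\qquad\kappa=4+2\sqrt2 .$$
Write $\mathbf g=p/q$ with real polynomials $p,q$, where $\deg p\le\nu$, $q(\zeta)=\prod_{i=1}^\nu(1-\lambda_i\zeta)$ and $|\lambda_i|<1$. Set
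$$\psi(\zeta)=\frac{\zeta^{\nu+1}q(1/\zeta)}{q(\zeta)},\qquad h(\zeta)=\frac{\zeta^\nu p(1/\zeta)}{q(\zeta)} .$$
Both are analytic on the closed disc. The function $\psi$ is a Blaschke product of degree $\nu+1$ with $\psi(0)=0$, and $\|h\|_{\mathcal H_2}=\|\mathbf g\|_{\mathcal H_2}$.

On the unit circle, $\mathbf g(1/\zeta)/\zeta=h/\psi=h\bar\psi(2-|\psi|^2)$. Let $dA$ be area measure on the disc, normalized to mass one. Green's formula gives
$$(\mathbf g\mathbf r(a))_t=\frac1{2\pi\mathrm i}\oint fh\bar\psi(2-|\psi|^2)\,d\zeta=2\int fh\,\overline{\psi'}\,(1-|\psi|^2)\,dA .$$
By Cauchy–Schwarz, the modulus of this is at most $2\kappa\sqrt{I_1I_2}$, where
$$I_1=\int|h\psi'|^2(1-|\zeta|^2)\,dA,\qquad I_2=\int\Big(\frac{1-|\psi|^2}{1-|\zeta|^2}\Big)^2dA .$$

For any analytic $\phi=\sum_k\phi_k\zeta^k$,
$$\int|\phi'|^2(1-|\zeta|^2)\,dA=\sum_k\frac{k}{k+1}|\phi_k|^2\le\|\phi\|_{\mathcal H_2}^2 .$$
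Since $h\psi'=(h\psi)'-h'\psi$ and $|\psi|\le1$, we obtain $\sqrt{I_1}\le2\|\mathbf g\|_{\mathcal H_2}$.

For $I_2$, write $\zeta=\sqrt\xi\,e^{\mathrm i\theta}$, so that $dA=d\xi\,d\theta/2\pi$. Schwarz's lemma gives $|\psi(\zeta)|\le|\zeta|$. Integrating along a radius,
$$1-|\psi(\sqrt\xi\,e^{\mathrm i\theta})|^2\le\int_{\sqrt\xi}^12\rho\,|\psi'(\rho e^{\mathrm i\theta})|\,d\rho=\int_\xi^1|\psi'(\sqrt{\xi'}e^{\mathrm i\theta})|\,d\xi' .$$
Hardy's inequality in the variable $1-\xi$ yields $I_2\le4\int|\psi'|^2dA$. The last integral equals $\nu+1$, because $\psi$ covers the disc $\nu+1$ times. The response is therefore at most $8\kappa\sqrt{\nu+1}\,\|\mathbf g\|_{\mathcal H_2}$, and $8\kappa<55$.

For the converse, fix $t$ and take $\mathbf g=\sum_{k=0}^\nu\eta_{t-k}^\top\zeta^k$. This filter has one output, so its order is at most $\nu$. Also $(\mathbf g\boldsymbol\eta)_t=\|\mathbf g\|_{\mathcal H_2}^2$. The squared ratio is thus at least $\sum_{k=0}^\nu\|\eta_{t-k}\|_2^2$, whose average over $t$ is $(\nu+1)d$. ∎

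### 2.2 Robust Control

Suppose that $\|\widehat A-A_\star\|_\infty\le\varepsilon_A$ and $\|\widehat B-B_\star\|_\infty\le\varepsilon_B$, and put $\bar B=\|\widehat B\|_\infty+\varepsilon_B$. For a stable row $\mathbf g=[\mathbf g_1\ \cdots\ \mathbf g_n]$, define the norm
$$\|\mathbf g\|_{\mathbf r}=\sum_i\max_a\|\mathbf g_i\mathbf r(a)\|_\infty .$$
If $\mathbf g$ has order at most $\nu$, Theorem 2.1 gives
$$\|\mathbf g\|_{\mathbf r}\le\min\Big\{\|\mathbf g\|_{\mathcal L_1},\ 55\sqrt{\nu+1}\sum_i\|\mathbf g_i\|_{\mathcal H_2}\Big\}. \tag{2.1}$$

Let $F_{u,j}$ be the input part of $F_j$. For fixed $\sigma_\eta$ and $\tau\in[0,1)$, impose the following convex constraints on a stable, strictly proper $\widehat{\boldsymbol\Phi}$:
$$\begin{gathered}[\,zI-\widehat A\ \ {-\widehat B}\,]\widehat{\boldsymbol\Phi}=I,\qquad\varepsilon_A\|\widehat{\boldsymbol\Phi}_x\|_{\mathcal L_1}+\varepsilon_B\|\widehat{\boldsymbol\Phi}_u\|_{\mathcal L_1}\le\tau,\\ \frac{\sigma_w\|F_j\widehat{\boldsymbol\Phi}\|_{\mathcal L_1}+\sigma_\eta\bar B\|F_j\widehat{\boldsymbol\Phi}\|_{\mathbf r}}{1-\tau}+\sigma_\eta\|F_{u,j}^\top\|_1\le b_j\quad\text{for all }j.\end{gathered} \tag{2.2}$$
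Any convex objective, such as the nominal LQR cost, may be minimized over this set.

**Theorem 2.3.** *If $\widehat{\boldsymbol\Phi}$ satisfies (2.2), then $\mathbf K=\widehat{\boldsymbol\Phi}_u\widehat{\boldsymbol\Phi}_x^{-1}$ stabilizes the true plant, and $\mathbf u=\mathbf K\mathbf x+\sigma_\eta\mathbf r$ is safe.*

*Proof.* We have $[\,zI-A_\star\ \ {-B_\star}\,]\widehat{\boldsymbol\Phi}=I+\boldsymbol\Delta$, where
$$\boldsymbol\Delta=(\widehat A-A_\star)\widehat{\boldsymbol\Phi}_x+(\widehat B-B_\star)\widehat{\boldsymbol\Phi}_u .$$
By [19, Theorem 2], if $(I+\boldsymbol\Delta)^{-1}$ is stable, then $\mathbf K$ stabilizes the plant and achieves $\boldsymbol\Phi=\widehat{\boldsymbol\Phi}(I+\boldsymbol\Delta)^{-1}$. Here $\|\boldsymbol\Delta\|_{\mathcal L_1}\le\tau$, so the inverse has $\mathcal L_1$ norm at most $1/(1-\tau)$.

Put $\mathbf g=F_j\widehat{\boldsymbol\Phi}$ and $\mathbf H=(I+\boldsymbol\Delta)^{-1}B_\star$. Scalar convolutions commute, so
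$$\|\mathbf g\mathbf H\mathbf r\|_\infty=\Big\|\sum_{i,a}\mathbf H_{ia}\big(\mathbf g_i\mathbf r(a)\big)\Big\|_\infty\le\|\mathbf H\|_{\mathcal L_1}\|\mathbf g\|_{\mathbf r}\le\frac{\bar B\|\mathbf g\|_{\mathbf r}}{1-\tau}.$$
The other two terms of (1.2) contribute at most $\sigma_w\|\mathbf g\|_{\mathcal L_1}/(1-\tau)$ and $\sigma_\eta\|F_{u,j}^\top\|_1$. ∎

The margin constraint of [1] is the second line of (2.2) with $\|\cdot\|_{\mathcal L_1}$ in place of $\|\cdot\|_{\mathbf r}$. By (2.1), the new margin is never larger for given $\widehat{\boldsymbol\Phi}$ and $\tau$. In the small-gain constraint, [1] uses the larger of the two terms. We use their sum, which the bound on $\boldsymbol\Delta$ requires.

### 2.3 Finite Dimensional Reduction

Restrict $\widehat{\boldsymbol\Phi}$ to an impulse response of length $L$. By Lemma 2.2(3), each entry $\mathbf g_i$ of $F_j\widehat{\boldsymbol\Phi}$ satisfies
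$$\|\mathbf g_i\mathbf r(a)\|_\infty=\max_{t\le13L}\Big|\sum_{k=1}^Lg_i(k)\,r_{t-k}(a)\Big| .$$
Thus (2.2) becomes a linear feasibility problem, with $O(dL)$ inequalities for each pair $(i,j)$. Truncation raises the order of a response. By the triangle inequality, however, it changes $\|\cdot\|_{\mathbf r}$ by at most the $\mathcal L_1$ norm of the discarded tail.

## 3 Suboptimality Guarantees

How much more excitation could another white sequence safely deliver? Fix $\mathbf K$, and let $\mathcal S$ be any set of plants that it stabilizes and keeps safe without excitation. Let $\nu$ be the number of closed-loop states, and define
$$\sigma_\star=\inf_{(A,B)\in\mathcal S}\ \min_j\ \frac{b_j-\sigma_w\|F_j\boldsymbol\Phi\|_{\mathcal L_1}}{\|F_j\mathbf G\|_{\mathcal H_2}} .$$
Here $\boldsymbol\Phi$ and $\mathbf G$ depend on the plant, and terms with zero denominator are omitted. Before comparing with $\sigma_\star$, we settle the case of known responses.

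**Theorem 3.1.** *Let $R$ be the autocovariance of a centered stationary process in $\mathbb R^d$. Let $\mathbf g_1,\dots,\mathbf g_m$ be stable $1\times d$ transfer functions whose outputs have variance at most one under this process. Then some bounded sequence $\boldsymbol\eta$ with autocorrelation $R$ satisfies*
$$\max_j\|\mathbf g_j\boldsymbol\eta\|_\infty\le12\,m^{1/4}.$$
*Conversely, for each $m\ge2$ there are stable scalar $\mathbf g_1,\dots,\mathbf g_m$ of unit $\mathcal H_2$ norm, sharing $2(m-1)$ states, such that every white $\boldsymbol\eta$ has $\max_j\|\mathbf g_j\boldsymbol\eta\|_\infty\ge m^{1/4}$.*

The construction plays about $\sqrt m$ tones at a time. With fewer, a single tone can be too loud for one constraint. With more, their phases can add up.

*Proof.* We may assume $R(0)\ne0$. By Herglotz's theorem, $R(k)=\int e^{\mathrm ik\theta}\Psi(d\theta)$ for a positive semidefinite matrix measure $\Psi$. Draw $\theta$ from the normalized trace of $\Psi$, and let $W(\theta)$ be the density of $\Psi$ with respect to this law. Let $v$ be $W(\theta)^{1/2}$ times an independent uniform sign vector. Then $v\in\mathbb C^d$ is bounded, and
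$$R(k)=\mathbb E[e^{\mathrm ik\theta}vv^*],\qquad\mathbb E\gamma_j^2\le1,\qquad\text{where }\gamma_j=|\mathbf g_j(e^{-\mathrm i\theta})v| . \tag{3.1}$$

Reweight the law of $\omega=(\theta,v)$ by the density
$$p=1+\frac1{2m}\sum_j(\gamma_j^2-\mathbb E\gamma_j^2)\ge\frac12,$$
and replace $v$ by $v/\sqrt p$. This preserves (3.1) and the boundedness of $v$. It also ensures $\gamma_j\le\mu:=\sqrt{2m}$. Hence $X_j=\gamma_j/\mu$ lies in $[0,1]$, with $\mathbb EX_j\le1/\mu$ and $\mathbb EX_j^2\le1/\mu^2$.

Draw $q=\lfloor\mu\rfloor+1$ independent copies $\omega_1,\dots,\omega_q$. For $\lambda=\log(4\mu)$,
$$\mathbb Ee^{\lambda X_j}\le1+\lambda\,\mathbb EX_j+e^\lambda\,\mathbb EX_j^2\le e^{(\lambda+4)/\mu}.$$
Since $q-1\le\mu$, Markov's inequality gives
$$\mathbb P\Big(\sum_{i=2}^qX_j(\omega_i)>4\Big)\le e^{4-3\lambda}=\frac{e^4}{64\mu^3}\le\frac1{2m}.$$
Let $\mathcal E$ be the event that $\sum_{i=1}^qX_j(\omega_i)\le5$ for all $j$. By a union bound, $\alpha(\omega):=\mathbb P(\mathcal E\mid\omega_1=\omega)\ge1/2$ for every $\omega$.

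With independent uniform phases $\varphi_i$, define for $t\in\mathbb Z$
$$Y_t=\mathbf 1_{\mathcal E}\sum_{i=1}^q\sqrt{\frac2{q\,\alpha(\omega_i)}}\ \mathrm{Re}\big(v_ie^{\mathrm i(\theta_it+\varphi_i)}\big).$$
Averaging over the phases removes the cross terms. By symmetry, $\mathbb E[\mathbf 1_{\mathcal E}\mid\omega_i]=\alpha(\omega_i)$. Therefore $\mathbb E[Y_{t+k}Y_t^\top]=R(k)$ exactly. Moreover, for all $t$ and $j$,
$$|(\mathbf g_j\mathbf Y)_t|\le\frac2{\sqrt q}\cdot5\mu\le10(2m)^{1/4}<11.9\,m^{1/4}.$$
Appendix B joins independent copies of $\mathbf Y$ into one sequence with autocorrelation $R$, raising the peak by at most $0.1$. It also proves the converse. ∎

In input design, the information per sample is linear in $R$, and amplitude limits are usually relaxed to power limits. Theorem 3.1 shows that if $R$ meets $m$ power limits, then $R/(144\sqrt m)$ can be realized under the corresponding amplitude limits. Appendix B shows that the order $\sqrt m$ is necessary, even if the designer may change the spectrum.

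**Corollary 3.2.** *Consider the control law (1.1).*

1. *If $\boldsymbol\eta$ is white and the law is safe on $\mathcal S$, then $\sigma_\eta\le\sigma_\star$.*
2. *With $\boldsymbol\eta=\mathbf r$, the law is safe on $\mathcal S$ whenever $\sigma_\eta\le\sigma_\star/\big(55\sqrt{(\nu+1)d}\big)$.*
3. *If $\mathcal S$ is finite, some white $\boldsymbol\eta$ makes the law safe on $\mathcal S$ whenever $\sigma_\eta\le\sigma_\star/\big(12(m|\mathcal S|)^{1/4}\big)$.*

*Proof.* By (1.2), safety means that for all plants, $j$ and $t$,
$$\sigma_\eta|(F_j\mathbf G\boldsymbol\eta)_t|+\sigma_w\sum_{k\le t}\|(F_j\Phi(k))^\top\|_1\le b_j .$$
Letting $t\to\infty$ and using (1.3) proves the first claim. The second is Theorem 2.1. The third is Theorem 3.1, applied to the at most $m|\mathcal S|$ normalized responses. ∎

Neither loss can be improved in order. For the second claim, take $\mathbf K=0$, $\sigma_w=0$, the upper shift matrix $A$, all $B$ of Frobenius norm at most one, and the constraint $|x_t(1)|\le1$. Then $\sigma_\star=1$, while the converse argument of Theorem 2.1 forces $\sigma_\eta\le1/\sqrt{nd}$. For the third, realize the filters of Theorem 3.1 as a single plant.

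## 4 Learning with Control

The estimation bound of [1] rests on the small-ball method of [20], and uses the unpredictability of each injected input. The sequence $\mathbf r$ is deterministic, so a different argument is needed.

Assume now that all coordinates $w_t(i)$ are independent and centered, with variance $\sigma^2>0$ and $|w_t(i)|\le\sigma_w$. Let $(\widehat A,\widehat B)$ minimize $\sum_{t<T}\|x_{t+1}-Ax_t-Bu_t\|_2^2$. Define
$$\Gamma_\ell=\sum_{k<\ell}\big(\sigma^2\Phi(k)\Phi(k)^\top+\sigma_\eta^2G(k)G(k)^\top\big),\qquad\lambda_\ell=\lambda_{\min}(\Gamma_\ell).$$
This is the covariance that $y_{\ell-1}$ would have under excitation by independent signs.

**Theorem 4.1.** *Apply $\mathbf u=\mathbf K\mathbf x+\sigma_\eta\mathbf r$ with $\sigma_\eta>0$. Suppose the closed loop is stable with $\nu$ states, and $\|y_t\|_2\le\bar y$ surely for all $t$. Fix $\ell\ge2$ and $\delta\in(0,1)$, and put*
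$$\Lambda=(n+d)\log(2+\bar y^2/\lambda_\ell)+\log(1/\delta).$$
*If $T\gtrsim\ell\nu^2(\sigma_w/\sigma)^2\Lambda$, then with probability at least $1-\delta$,*
$$\sum_{t<T}y_ty_t^\top\succeq\frac{T\,\Gamma_\ell}{88^2}\qquad\text{and}\qquad\big\|[\,\widehat A-A_\star\ \ \widehat B-B_\star\,]\big\|_2\lesssim\sigma_w\sqrt{\frac\Lambda{T\lambda_\ell}} .$$

The proof is in Appendix C. To compare with [1], take $\ell=2$. Since $\Phi_x(1)=I$ and $G(0)=[0;I]$,
$$\Gamma_2\succeq EE^\top,\quad E=\begin{bmatrix}\sigma I&0\\ \sigma\Phi_u(1)&\sigma_\eta I\end{bmatrix},\qquad\text{so}\qquad\lambda_2^{-1/2}\le\frac1\sigma+\frac{1+\|\Phi_u(1)\|_2}{\sigma_\eta}.$$
When $\sigma_\eta\le\sigma_w\lesssim\sigma$, this gives the rate $(\sigma_w/\sigma_\eta)\sqrt{(n+d)/T}$ of [1], up to the controller gain and logarithms. The required trajectory length has an extra factor $\nu^2$, but involves no mixing time. The improvement comes from the larger $\sigma_\eta$ that is now safe. Larger values of $\ell$ also credit the excitation stored in slow modes.

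**Corollary 4.2.** *In the setting of Section 3, suppose that the true plant lies in $\mathcal S$, that the constraints imply $\|y_t\|_2\le\bar y$, and that $\sigma_\star>0$. Let $\Gamma_\ell^\star$ denote $\Gamma_\ell$ at amplitude $\sigma_\star$. Every white excitation that is safe on $\mathcal S$ satisfies*
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[y_ty_t^\top]\preceq\Gamma^\star_\infty .$$
*The sequence $\mathbf r$ at amplitude $\sigma_\star/\big(55\sqrt{(\nu+1)d}\big)$ is safe. For $T$ as in Theorem 4.1, with probability at least $1-\delta$ its estimation error is*
$$\lesssim\sigma_w\sqrt{\frac{\nu d\,\Lambda}{T\,\lambda_{\min}(\Gamma_\ell^\star)}} .$$

*Proof.* For a white excitation the limit is $\Gamma_\infty$, which increases with $\sigma_\eta$. Corollary 3.2 gives the first claim and the safety of $\mathbf r$. At the stated amplitude, $\Gamma_\ell\succeq\Gamma_\ell^\star/(55^2(\nu+1)d)$. Now apply Theorem 4.1. ∎

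## 5 Example

A better choice of linear controller cannot always recover what independent noise loses. Fix $0<h\le1/2$, and consider the scalar plants
$$\mathcal S=\{|A|\le1-h^2,\ |B|\le h\},\qquad\sigma_w=h^2/2,\qquad|x_t|\le1,\quad|u_t|\le1 .$$
The true plant is $A_\star=1-h^2$, $B_\star=h$. The disturbances are i.i.d., and $w_t/\sigma_w$ has a fixed smooth centered density with finite Fisher information. If $I_w$ denotes the location Fisher information of $w_t$, then $T$ samples carry Fisher information $I_w\sum_{t<T}\mathbb Ex_t^2$ about $A_\star$.

First apply $u_t=r_t/10$. On every plant in $\mathcal S$, the disturbance contributes at most $1/2$ to $|x_t|$. By Lemma 2.2(1) with $\zeta=A$, the excitation contributes at most $(2+2\sqrt2)/10<1/2$. The law is therefore safe on $\mathcal S$.

On the true plant, $\Gamma_\ell$ is diagonal. For $\ell=\lceil h^{-2}\rceil+1$, both diagonal entries are at least $10^{-3}$, because $(1-h^2)^{2/h^2}\ge0.1$. Once $T\gtrsim h^{-2}\log(2/\delta)$, Theorem 4.1 gives error $\lesssim\sigma_w\sqrt{\log(2/\delta)/T}$, and the information is of order $TI_w$.

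Now inject independent signs, with any amplitude and any linear time-invariant controller that is safe on the true plant. The controller may even be designed from the true model. Normalize both noise sources to $[-1,1]$, and let $\mathbf g_x$ and $\mathbf g_u$ be the $1\times2$ responses of state and input.

Every finite sign pattern occurs, so safety forces $\|\mathbf g_x\|_{\mathcal L_1}\le1$ and $\|\mathbf g_u\|_{\mathcal L_1}\le1$. By the plant equation, each scalar coefficient of $\mathbf g_x$ has modulus at most $\sigma_w+h\|\mathbf g_u\|_{\mathcal L_1}\le2h$. Hence
$$\mathbb Ex_t^2\le\|\mathbf g_x\|_{\mathcal H_2}^2\le2h\,\|\mathbf g_x\|_{\mathcal L_1}\le2h,$$
and the information is at most $2hTI_w$. Every such experiment needs $\Omega(1/h)$ times as many samples to collect the same information. The argument is unchanged for any bounded symmetric i.i.d. excitation, with or without a stable shaping filter.

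## 6 Discussion

The $\mathcal L_1$ margin in safe identification is the cost of making the excitation independent. Whiteness alone needs only an $\mathcal H_2$ margin, up to a sharp factor $\Theta(\sqrt{\nu d})$ without a model and $\Theta(m^{1/4})$ with one. Theorem 2.1 also covers rationally colored excitation, if the states of the shaping filter are counted in $\nu$.

Our optimality statements concern excitation chosen in advance and added to a linear controller. They do not compare with experiments redesigned as data arrive. The sequence of Theorem 3.1 attains its autocorrelation in the limit, and we give no finite-sample rate for it. The constants have not been optimized, although the certificate (2.2) does not use them.

Two questions remain open. One is the joint dependence on $\nu$ and $m$ for known responses of low order. The other is whether the factor $\nu^2$ in the trajectory length of Theorem 4.1 can be removed.

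## A Properties of the Sequence

*Proof of Lemma 2.2.* Call $[b2^j,(b+1)2^j)$ the $b$th *block* of length $2^j$. For $k<2^j$, with the convention $k_{-1}=0$, splitting the binary digits gives
$$r_{b2^j+k}(a)=\epsilon_{j,b}(a)\,(-1)^{k_{j-1}b_0}\,r_k(a),\qquad\epsilon_{j,b}(a)=(-1)^{\sum_i(b_ib_{i+1}+a_{i+j}b_i)} . \tag{A.1}$$
Put
$$P_j=\sum_{k<2^j}r_k(a)\zeta^k,\qquad Q_j=\sum_{k<2^j}(-1)^{k_{j-1}}r_k(a)\zeta^k .$$
By (A.1), even blocks have generating polynomial $\pm P_j$ and odd blocks have $\pm Q_j$. Also $P_0=Q_0=1$, and $P_{j+1},Q_{j+1}$ equal $P_j\pm(-1)^{a_j}\zeta^{2^j}Q_j$. The parallelogram law gives the Golay–Shapiro identity
$$|P_j|^2+|Q_j|^2=2^{j+1}\qquad(|\zeta|=1). \tag{A.2}$$

*Part 1.* Split an interval $[\alpha,\beta)$ of $N$ nonnegative integers at the point of $[\alpha,\beta]$ divisible by the highest power of two, taking zero if it is present. Each of the two pieces is a union of blocks of distinct lengths.

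For distinct exponents, $\sum2^{j/2}\le(1+\sqrt2)(\sum2^j)^{1/2}$. This follows by induction from
$$\sqrt{2^j+N'}-\sqrt{N'}\ge\frac{2^{j/2}}{1+\sqrt2}\qquad(0\le N'<2^j).$$
Let the pieces have lengths $N_1$ and $N_2$. For $|\omega|=1$, (A.2) now gives
$$\Big|\sum_{\alpha\le t<\beta}r_t(a)\omega^t\Big|\le\sqrt2(1+\sqrt2)\big(\sqrt{N_1}+\sqrt{N_2}\big)\le(2+2\sqrt2)\sqrt N .$$

Write $\zeta=\rho\omega$ and $S_N=\sum_{k<N}r_{t-k}(a)\omega^k$, so that $|S_N|\le(2+2\sqrt2)\sqrt N$. By Abel summation, the sum to be bounded equals $(1-\rho)\sum_{N\ge1}\rho^{N-1}S_N$. These weights form a probability distribution with mean $1/(1-\rho)$. Jensen's inequality finishes the proof.

*Part 2.* First let $M$ be a power of two, and let $N=2^j\ge8M$. Put $D=2^{s+1}\le4d$. Consider a group of $D$ consecutive blocks of length $N$ whose first index is a multiple of $D$. Let $R_b(\zeta)=\sum_{k<N}r_{bN+k}\zeta^k\in\mathbb C^d$. Let $R_b'$ and $R_b''$ consist of its first and last $M$ terms.

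If $a\ne a'$, their digit strings at positions $j+1,\dots,j+s$ differ. So for either value of $b_0$, the sum of $\epsilon_{j,b}(a)\epsilon_{j,b}(a')$ over $b_1,\dots,b_s$ vanishes. By (A.1), the three sums below are diagonal on the unit circle, and by (A.2),
$$\sum_bR_bR_b^*=DN\,I,\qquad\sum_bR_b'R_b'^*\preceq2DM\,I,\qquad\sum_bR_b''R_b''^*\preceq2DM\,I .$$

For $M\le k<N$, the $k$th coefficient of $\mathbf hR_b$ is $(\mathbf h\mathbf r)_{bN+k}$. Its earlier coefficients are coefficients of $\mathbf hR_b'$, and its later ones are coefficients of $\mathbf hR_b''$. Parseval's identity gives
$$D(N-4M)\|\mathbf h\|_{\mathcal H_2}^2\le\sum_b\sum_{k=M}^{N-1}(\mathbf h\mathbf r)_{bN+k}^2\le DN\|\mathbf h\|_{\mathcal H_2}^2 . \tag{A.3}$$

Take $N=8M$. If $T\ge32dM$, complete groups cover at least half of $[0,T)$, and the claimed inequality follows. Rounding a general $M$ up to a power of two changes $32$ to $64$.

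The terms omitted from (A.3) form a fraction $M/N$ of all times, and each is at most $\|\mathbf h\|_{\mathcal L_1}^2$. Letting $T\to\infty$ and then $N\to\infty$ shows that the time average of $(\mathbf h\mathbf r)_t^2$ is $\|\mathbf h\|_{\mathcal H_2}^2$ for every polynomial $\mathbf h$. By polarization, $\mathbf r$ is white.

*Part 3.* Choose $L\le2^j<2L$. A window starting in block $b$ lies within blocks $b$ and $b+1$. Up to sign, it is determined by its offset, the parity of $b$, and the sign $\epsilon_{j,b}(a)\epsilon_{j,b+1}(a)$. By (A.1), this sign takes both values on $b\in\{0,2\}$, and both values on $b\in\{1,5\}$. So every window occurs, up to sign, with starting time below $6\cdot2^j<12L$. ∎

## B Extended Results for Known Responses

### B.1 From a Process to a Sequence

Let $\mathbf Y^{(1)},\mathbf Y^{(2)},\dots$ be independent copies of the process in the proof of Theorem 3.1. They satisfy $\|Y_t^{(b)}\|_2\le\bar Y$ for a deterministic constant $\bar Y$. Partition the nonnegative integers into consecutive intervals $I_b$ of length $b$. Put
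$$\phi_b(t)=\min\{1,\ \varepsilon\,\mathrm{dist}(t,\mathbb Z\setminus I_b)\},\qquad\eta_t=\sum_b\phi_b(t)Y_t^{(b)} .$$
At most one $\phi_b$ is nonzero at any time, so $\sum_b|\phi_b(t-k)-\phi_b(t)|\le2\varepsilon k$. Consequently,
$$\Big|(\mathbf g_j\boldsymbol\eta)_t-\sum_b\phi_b(t)(\mathbf g_j\mathbf Y^{(b)})_t\Big|\le2\varepsilon\bar Y\sum_kk\,\|g_j(k)\|_2 .$$
Fix $\varepsilon>0$ so that the right side is at most $0.1$ for all $j$. Then $\|\mathbf g_j\boldsymbol\eta\|_\infty\le12m^{1/4}$.

For a fixed lag $k$, the sums $\sum_{t\in I_b}\big(Y_{t+k}^{(b)}Y_t^{(b)\top}-R(k)\big)$ are independent, centered and $O(b)$. Since $\sum_bb^2/b^4<\infty$, Kolmogorov's strong law shows that their total over $b\le N$ is $o(N^2)$ almost surely. The tapers, the interval boundaries and the last incomplete interval affect only $O(\sqrt T)$ times before $T$. Hence $\boldsymbol\eta$ almost surely has autocorrelation $R$. ∎

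### B.2 The Lower Bound

Let $N=m-1$. Choose $\theta_1,\dots,\theta_N\in(0,\pi)$ that, together with $\pi$, are linearly independent over $\mathbb Q$. By Kronecker's theorem and compactness of the torus, there is an integer $W$ with the following property. For every $\xi\in\mathbb C^N$, some $0\le k\le W$ satisfies
$$\mathrm{Re}\big(e^{\mathrm ik\theta_i}\xi(i)\big)\ge0.9\,|\xi(i)|\qquad\text{for all }i.$$

For $0<\rho<1$, put $\beta=\sqrt{2(1-\rho^2)}$ and consider the resonators
$$\xi_t(i)=\rho e^{\mathrm i\theta_i}\xi_{t-1}(i)+\beta\eta_t .$$
For $i\le N$, let $\mathbf g_i$ map $\boldsymbol\eta$ to $\mathrm{Re}\,\boldsymbol\xi(i)$, so that $g_i(k)=\beta\rho^k\cos k\theta_i$. Let $\mathbf g_m=N^{-1/2}\sum_{i\le N}\mathbf g_i$. Summing geometric series shows that the Gram matrix of $\mathbf g_1,\dots,\mathbf g_N$ tends to $I$ as $\rho\to1$. So all $m$ filters have $\mathcal H_2$ norm tending to one.

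For any bounded $\boldsymbol\eta$, put
$$P=\max_j\|\mathbf g_j\boldsymbol\eta\|_\infty,\qquad e_t=\beta\sum_{l=1}^W|\eta_{t+l}|,\qquad c=0.9\rho^W .$$
Choose $k$ for the vector $\xi_t$ as above. Then $\mathrm{Re}\,\xi_{t+k}(i)\ge c|\xi_t(i)|-e_t$ for all $i$. The first $N$ outputs and the last output give, respectively,
$$c\|\xi_t\|_\infty\le P+e_t,\qquad c\|\xi_t\|_1\le\sqrt N\,P+Ne_t .$$
Multiplying these,
$$c\,\|\xi_t\|_2\le N^{1/4}\big(P+\sqrt N\,e_t\big). \tag{B.1}$$

If $\boldsymbol\eta$ is white, the time average of $\|\xi_t\|_2^2$ is $2N$. The upper time average of $e_t^2$ is at most $\beta^2W^2$. By Minkowski's inequality,
$$P\ge c\sqrt2\,N^{1/4}-\sqrt N\beta W .$$
The right side does not depend on $\boldsymbol\eta$. As $\rho\to1$, it tends to
$$0.9\,(4N)^{1/4}\ge0.9\,(2m)^{1/4}>m^{1/4}.$$
Fixing $\rho$ close to one and normalizing the filters proves the converse in Theorem 3.1.

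For the claim about power relaxations, use the mean of $\|\xi_t\|_2^2$ as the design criterion, with the limits $P\le1$ and $|\eta_t|\le1$. For $\rho$ close to one, (B.1) bounds the criterion by $O(\sqrt N)$ for every admissible sequence. A slightly scaled white sequence meets the corresponding power limits and attains $\Omega(N)$. ∎

## C Learning Results

We remove the memory of the closed loop with a polynomial filter. Annihilating filters are standard in persistency-of-excitation arguments [21], and versions with small norm appear in signal recovery [22]. The characteristic polynomial can have gain close to $2^\nu$. We avoid this with a polynomial of the kind introduced by Halász (see [23]).

**Lemma C.1.** *Let $\mathcal A\in\mathbb R^{\nu\times\nu}$ have spectral radius at most one, and let $\ell\ge1$. There is a real polynomial $p$ of degree at most $\ell\nu^2$ that is divisible by $\det(I-\zeta\mathcal A)$, equals $1$ modulo $\zeta^\ell$, and satisfies $|p|\le11$ on the unit disc.*

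*Proof.* Put $N=\nu+1$ and $D(\theta)=N^{-1}\sum_{k<N}e^{\mathrm ik\theta}$. By the Fejér–Riesz theorem,
$$1-|D(\theta)|^2=|q(e^{\mathrm i\theta})|^2$$
for a real polynomial $q$ of degree $\nu$ with no zeros in the open disc. Note that $q(1)=0$ and $|q|\le1$ on the disc.

Let $x=N|\theta|/\pi$, with $|\theta|\le\pi$. For $x\le1$, the bound $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ gives
$$1-|D|^2=\frac1{N^2}\sum_{k,k'<N}\big(1-\cos(k-k')\theta\big)\ge\frac{(N^2-1)\theta^2}{3\pi^2}\ge\frac{x^2}4 .$$
For $x>1$, we have $|D|\le1/(N|\sin(\theta/2)|)\le1/x$. By Jensen's formula,
$$-\log|q(0)|^2\le\frac1N\Big(\int_0^1\log\frac4{x^2}\,dx-\int_1^\infty\log(1-x^{-2})\,dx\Big)=\frac{2\log(4e)}N .$$

Thus $h=q/q(0)$ satisfies $h(0)=1$, $h(1)=0$ and $|h|\le(4e)^{1/N}$ on the disc. Take
$$p(\zeta)=\prod_{i=1}^\nu h\big((\lambda_i\zeta)^\ell\big),$$
where the $\lambda_i$ are the eigenvalues of $\mathcal A$. The $i$th factor is divisible by $1-\lambda_i\zeta$. The product is real because the eigenvalues are closed under conjugation, and $|p|\le4e<11$. ∎

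We use two published inequalities.

- **Convex concentration** [24, Theorem 6.6]. If $Z$ is a convex $L$-Lipschitz function of independent variables in $[-\sigma_w,\sigma_w]$, then
$$\mathbb P(|Z-\mathrm{med}\,Z|\ge u)\le4e^{-u^2/(16\sigma_w^2L^2)} .$$
Integrating this gives $(\mathbb EZ^2)^{1/2}\le\mathrm{med}\,Z+8\sigma_wL$ when $Z\ge0$.

- **Self-normalized bound** [25, Theorem 1]. Let $y_t$ be $\mathcal F_t$-measurable. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable and $\sigma_w$-sub-Gaussian given $\mathcal F_t$. Put $V=\sum_{t<T}y_ty_t^\top$, and fix $V_0\succ0$. With probability at least $1-\delta'$,
$$\Big\|(V+V_0)^{-1/2}\sum_{t<T}y_t\xi_t\Big\|_2^2\le\sigma_w^2\log\frac{\det(V+V_0)}{\det V_0}+2\sigma_w^2\log\frac1{\delta'} .$$

*Proof of Theorem 4.1.* Apply Lemma C.1 to the closed-loop state matrix, and put $M=\ell\nu^2+\nu$. Fix $v$ with $v^\top\Gamma_\ell v=1$. The rows
$$\mathbf h_\eta=\sigma_\eta\,p\,v^\top\mathbf G,\qquad\mathbf h_w=p\,v^\top\boldsymbol\Phi$$
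are polynomials of degree at most $M$. Multiplication by $p$ preserves the first $\ell$ coefficients, so
$$S^2:=\|\mathbf h_\eta\|_{\mathcal H_2}^2+\sigma^2\|\mathbf h_w\|_{\mathcal H_2}^2\ge1 .$$

Define
$$Z=\Big(\sum_{t=M}^{T-1}(\mathbf h_\eta\mathbf r+\mathbf h_w\mathbf w)_t^2\Big)^{1/2}.$$
The signal inside is $p\,v^\top\mathbf y$. Since $p$ is causal with gain at most $11$, we have $Z\le11\sqrt{v^\top Vv}$.

The hypothesis on $T$ implies $T\ge64dM$. By Lemma 2.2(2) and independence of the disturbances,
$$\mathbb EZ^2\ge\frac T4\|\mathbf h_\eta\|_{\mathcal H_2}^2+(T-M)\sigma^2\|\mathbf h_w\|_{\mathcal H_2}^2\ge\frac{TS^2}4 .$$
As a function of the disturbances, $Z$ is convex. Since $h_w(0)=0$, its Lipschitz constant is at most $\sum_k\|h_w(k)\|_2\le\sqrt M\,S/\sigma$. For $T\ge64^2M\sigma_w^2/\sigma^2$, convex concentration gives $\mathrm{med}\,Z\ge\frac38\sqrt T\,S$, and then
$$\mathbb P\Big(\sqrt{v^\top Vv}<\frac{\sqrt T}{44}\Big)\le\mathbb P\Big(Z<\frac{\sqrt T\,S}4\Big)\le4\exp\Big(-\frac{T\sigma^2}{1024\,M\sigma_w^2}\Big).$$

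In the norm defined by $\Gamma_\ell$, the map $v\mapsto\sqrt{v^\top Vv}$ is Lipschitz with constant $\bar y\sqrt{T/\lambda_\ell}$. Take an $\varepsilon$-net of the unit sphere of this norm, with $\varepsilon=\min\{1,\sqrt{\lambda_\ell}/(88\bar y)\}$ and at most $(3/\varepsilon)^{n+d}$ points. A union bound and the hypothesis on $T$ give $V\succeq T\Gamma_\ell/88^2$ with probability at least $1-\delta/2$.

On this event, the transposed estimation error is $V^{-1}\sum_{t<T}y_tw_t^\top$. Put $V_0=T\lambda_\ell I/88^2$. Then $V\succeq V_0$, so every vector $b$ satisfies
$$\|V^{-1}b\|_2^2\le\frac{2\cdot88^2}{T\lambda_\ell}\,\|(V+V_0)^{-1/2}b\|_2^2 .$$

For a unit vector $e\in\mathbb R^n$, Hoeffding's lemma shows that $\xi_t=e^\top w_t$ is $\sigma_w$-sub-Gaussian given the past. Apply the self-normalized bound to each $e$ in a $1/2$-net of the unit sphere with at most $5^n$ points, taking $\delta'=5^{-n}\delta/2$. Since $V\preceq T\bar y^2I$, its right side is $\lesssim\sigma_w^2\Lambda$. The operator norm of the error is at most twice its maximum over the net, which gives the stated bound. ∎
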